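# Learning-Augmented Rent-or-Buy with Any Number of Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Bahncard problem and dynamic TCP acknowledgment when the algorithm receives $k$ predicted inputs, one of which is correct. The optimal consistency of both problems was recently determined for $k=2$, and larger $k$ was left open. We settle the Bahncard problem for every $k$ and every discount factor $\beta$. Its optimal deterministic consistency equals that of discounted ski rental and is given by an explicit recursion, which yields the $k$-acci constant at $\beta=0$. Its optimal randomized consistency is

$$\frac{1}{1-(1-\beta)(1-1/k)^k}.$$

For dynamic TCP acknowledgment, we prove that the optimal deterministic consistency is $2-\Theta(k^{-\alpha})$, where $\alpha=\log_\varphi 2-1\approx 0.4404$ and $\varphi$ is the golden ratio.

## 1 Introduction

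An online algorithm may have access to several forecasts of its input without knowing which one to trust. Its *consistency* is its competitive ratio when one forecast is exact. Gollapudi & Panigrahi (2019) introduced this question for ski rental. They showed that the best deterministic consistency with $k$ predictions is the $k$-acci constant, the root in $(1,2)$ of $R^k=R^{k-1}+\dots+R+1$.

Ski rental involves a single purchase. In the Bahncard problem cards expire, and in dynamic TCP acknowledgment new requests follow each acknowledgment, so the decision recurs. Without predictions, the optimal deterministic ratios are $2-\beta$ and $2$, respectively (Fleischer, 2001; Dooly et al., 1998). The randomized ratios are $e/(e-1+\beta)$ and $e/(e-1)$ (Karlin et al., 2003).

Anonymous (2026) found the optimal consistency of both problems with two predictions. Two predictions separate at a single time, and that analysis compares two states at this time. The authors ask whether Bahncard continues to match ski rental for $k>2$, and how TCP acknowledgment behaves as $k$ grows. The difficulty is that $k$ predictions form a tree, along which their optimal schedules overlap. The same prediction can then obstruct the algorithm more than once. We answer both questions.

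### 1.1 Our contributions

- **Tight deterministic consistency for Bahncard.** For every $k\ge2$ and $\beta\in[0,1)$, the optimal consistency is
$$R_k(\beta)=1+(1-\beta)\rho_k(\beta),$$
where $\rho_k(\beta)$ is defined by recursion (2) below (Theorems 4 and 8). The lower bound uses only discounted ski rental, so card expiration does not make the problem harder. The case $k=2$ is the main theorem of Anonymous (2026).

- **Tight randomized consistency for Bahncard.** The optimal value is $1/(1-(1-\beta)(1-1/k)^k)$ (Theorems 10 and 11). It equals the known $4/(3+\beta)$ at $k=2$ and tends to $e/(e-1+\beta)$.

- **The rate of convergence for dynamic TCP acknowledgment.** With $\alpha=\log_\varphi2-1$, the optimal deterministic consistency satisfies
$$2-1.53\,k^{-\alpha}\le R_k^{\rm TCP}\le 2-k^{-\alpha}/256$$
(Theorems 7 and 12). The gap to 2 is thus polynomial in $k$. For Bahncard at $\beta=0$, it is exponentially small.

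**Organization.** Section 3 fixes the model. Sections 4 and 5 present the deterministic results, whose remaining proofs are in Appendices A and C. Appendix B treats randomized algorithms for Bahncard.

## 2 Related work

**Multiple predictions.** We take the model and the residual-fare decomposition from Anonymous (2026), which is the closest earlier work. For TCP acknowledgment with two predictions, that paper obtains the tight ratios $\sqrt2$ (deterministic) and $(1+\sqrt2)/2$ (randomized). Our deterministic Bahncard lower bound extends the construction of Gollapudi & Panigrahi (2019) to partial discounts. Our randomized lower bound uses the classical hard instance for discrete ski rental with purchase price $k$ (see Karlin et al., 1994). For Bahncard, the main new content is therefore the upper bounds.

**Predictions for Bahncard.** Bamas et al. (2020) and Zhao et al. (2024) study a single prediction. Buying fractional cards and rounding them with one random offset is standard in the online primal–dual method (Buchbinder & Naor, 2009; Bamas et al., 2020). We use this rounding with a different purchase rule.

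**Predictions for dynamic TCP acknowledgment.** Im et al. (2023) consider one predicted sequence. Harada et al. (2026) bound the additive regret against $k$ online experts, which is a different benchmark from ours. Our lower bound uses the rapidly growing bursts of Seiden (2000). Basiak et al. (2026) showed that such bursts amplify a shortfall in the algorithm's budget geometrically. We use this effect with an adversary restricted to $k$ inputs announced in advance.

## 3 Model and preliminaries

The algorithm receives finite instances $P_1,\dots,P_k$ in advance, where $k\ge2$. One of them is then revealed online. The algorithm is *$R$-consistent* if its expected cost on each $P_j$ is at most $R\cdot\mathrm{OPT}(P_j)$. The adversary is oblivious. All events at a given time are seen before any decision at that time.

### 3.1 The Bahncard problem

A card bought at time $s$ costs one and multiplies all fares in $[s,s+D)$ by $\beta$. Cards are useless when $\beta=1$, so assume $\beta<1$. We merge simultaneous trips. *Discounted ski rental* is the special case in which one card can cover all trips.

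The *residual fare* of a trip is $1-\beta$ times its fare. The *residual cost* of a schedule is its number of cards plus the residual fares of its uncovered trips. Let $c(I)$ be the minimum residual cost of an instance $I$, and let $M(I)$ be its total residual fare. True cost exceeds residual cost by $\beta M(I)/(1-\beta)$. Writing $R=1+(1-\beta)\rho$ and $\mu=\beta\rho$, a schedule therefore has ratio at most $R$ if and only if

$$\text{residual cost}\le R\,c(I)+\mu M(I). \tag{1}$$

Equality in (1) corresponds to ratio exactly $R$. From now on, all Bahncard fares and costs are residual.

**The prediction tree.** Predictions with different first trips can be treated separately, so assume that they share the first trip. Their nonempty prefixes form a rooted tree. Below each distinct complete prediction, attach a leaf with time $\infty$.

An inner node $v$ has the time $t_v$ and fare $d_v$ of its last trip. Write $u\le v$ if $u$ is an ancestor of $v$ or equals $v$. Let $c(v)$ and $M(v)$ refer to the trips *strictly before* $v$. Both are nondecreasing along paths and agree on siblings. Let $E(v)$ contain, for each path through $v$, its first node with time at least $t_v+D$.

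For each $j$, fix an optimal schedule $S_j$ for $P_j$ that buys only at trips not covered by an earlier card. A node $v$ on the path of $P_j$ is *$j$-free* if no card bought by $S_j$ before $v$ is valid at $t_v$. The root, the leaf and all purchase nodes of $S_j$ are $j$-free. Let $P_j^{\ge v}$ consist of the trips from $v$ onward.

**Lemma 1 (Splitting).** *If $v$ is $j$-free, then $S_j$ pays exactly $c(v)$ before $v$, and $c(P_j)=c(v)+c(P_j^{\ge v})$.*

*Proof.* The schedule $S_j$ splits at $v$ into schedules for the two parts. Conversely, any two such schedules can be combined at no extra cost. So both parts of $S_j$ are optimal. □

### 3.2 Dynamic TCP acknowledgment

Requests arrive at nonnegative times. An acknowledgment costs one and serves all outstanding requests. Every request must be served and pays its waiting time.

For a fixed sequence, let $L(a,b)=\sum_{r\in(a,b]}(b-r)$, summed over the release times of requests. Let $c(t)$ be the minimum cost of serving the requests released up to $t$ when an acknowledgment at $t$ is free. This work function is nondecreasing and depends only on the past. If the last request arrives at $r$, then $\mathrm{OPT}=1+c(r)$.

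## 4 Deterministic Algorithms for Bahncard

### 4.1 The optimal ratio

For $\rho\in[0,1]$, take $R$ and $\mu$ as in (1), so that $R+\mu=1+\rho$. Define

$$h(x)=\min\{(1+\rho)x,\;R+\mu x\},\qquad \theta=\frac{R}{1-\mu}=1+\frac{\rho}{1-\mu}.$$

Then $h(x)$ is the right side of (1) for a discounted ski rental instance of total fare $x$, and $h(\theta)=\theta$. Set

$$\xi_k=\theta,\qquad \xi_{i-1}=h(\xi_i)-1\quad(i=k,\dots,1). \tag{2}$$

**We define $\rho_k(\beta)$ as the value of $\rho$ for which $\xi_0=0$.**

Such a value exists in $(0,1)$, because $\xi_0=1-k$ at $\rho=0$ and $\xi_0\ge1$ at $\rho=1$. It is unique: whenever $\xi_0\ge0$, all of $\xi_1,\dots,\xi_k$ are positive, and increasing $\rho$ strictly increases $\xi_0$. Uniqueness and compactness make $\rho_k(\beta)$ continuous in $\beta$.

Fix $\rho=\rho_k(\beta)$. Then $\xi_1=1/(1+\rho)$ and $\xi_{k-1}=\theta-1$. For $k=2$ this gives $\rho^2+(1+\beta)\rho=1$, which recovers the ratio of Anonymous (2026). For $\beta=0$ it gives $R-1=R^{-1}+\dots+R^{-(k-1)}$. In that case $R$ is the $k$-acci constant, and $2-R=R^{-k}$.

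### 4.2 An algorithm with optimal consistency

Put $W(v)=R\,c(v)$ at the leaves. At inner nodes, put

$$W(v)=\max\Big\{\min_{v'\text{ child of }v}W(v')-(1-\mu)d_v,\ \ \min_{w\in E(v)}\big[W(w)+\mu(M(w)-M(v))\big]-1\Big\}. \tag{3}$$

**The budget algorithm.** At an uncovered trip $v$, pay the fare if the first term attains the maximum in (3). Otherwise buy a card.

If $W(\mathrm{root})\ge0$, then by induction the algorithm has spent at most $W(v)+\mu M(v)$ whenever it reaches a node $v$ without a valid card. At a leaf, this is (1). To prove $W(\mathrm{root})\ge0$, we record the predictions that would prevent successive purchases in a counterexample.

A *blocking chain* is a sequence $0=z_0<z_1<\dots<z_N$ with steps $1,\dots,N$, each either *low* or *high*, and a *final* step $N+1$. Every step has a label in $\{1,\dots,k\}$. A label occurs at most twice. If it occurs twice, its first step is low and its second is not.

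For a step $i$ that is not low, put $a_i=z_l$ if its label has a low step $l$, and put $a_i=0$ otherwise. We require:

- **(C1)** For a low step, $(1+\rho)z_i\le1+z_{i-1}$.
- **(C2)** For a high step, $R(1+a_i)+\mu z_i\le1+z_{i-1}$.
- **(C3)** For the final step, $\theta(1+a_{N+1})<1+z_N$.
- **(C4)** If $\mu>1/\varphi$, then the final label has no low step, and every high step with $a_i>0$ has $z_i\le1/\mu$.

Thus a prediction can block twice, but its second block is weakened by the amount $a_i$.

**Lemma 2 (A failure yields a chain).** *Let $0<\beta<1$. If some prediction tree with at most $k$ leaves has $W(\mathrm{root})<0$, then a blocking chain exists.*

**Lemma 3 (Counting blocks).** *For $0<\beta<1$, no blocking chain exists.*

**Theorem 4.** *For every $k\ge2$ and $\beta\in[0,1)$, the budget algorithm is $R_k(\beta)$-consistent.*

*Proof.* For $\beta>0$, combine Lemmas 2 and 3, which are proved in Appendix A. For a fixed tree of residual fares, $W(\mathrm{root})$ is continuous in $(R,\mu)$. Letting $\beta\to0$ gives the remaining case. □

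**Matching lower bound.** Discounted ski rental with total fares $\xi_1,\dots,\xi_k$ shows that this ratio is optimal (Theorem 8).

## 5 Deterministic Algorithms for Dynamic TCP Acknowledgment

### 5.1 Classes of predictions

**Lemma 5 (Work function inequality).** *For $a\le t\le b$,*

$$c(b)\ge\min\Big\{c(t)+L(a,b)-L(a,t),\ \ \min_{a\le s\le b}\,[1+c(s)+L(s,b)]\Big\}.$$

*Proof.* Take a schedule attaining $c(b)$. If it has a paid acknowledgment in $[a,b]$, the last such acknowledgment gives the second term. Otherwise, move the free acknowledgment to $t$ and discard the requests after $t$. This saves at least $L(a,b)-L(a,t)$. □

Fix the input up to time $a$. For each prediction that agrees with it and has a later request, let $a'$ be the time at which $L(a,a')=3/4$. Two such predictions are in the same *class at $a$* if they agree through $a'$. An algorithm that waits until $a'$ learns the class. The *base* of the class is

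$$B=\min\Big\{c(a')-\tfrac34,\ \ \min_{a\le s\le a'}[c(s)+L(s,a')]\Big\}. \tag{4}$$

Lemma 5 with $t=a$ and monotonicity of $c$ give $B\ge c(a)$.

### 5.2 An algorithm with the optimal rate

Put $\varepsilon=k^{-\alpha}/256$ and $\Gamma(m)=m^{-\alpha}/32-8\varepsilon$. On $1\le m\le k$, the function $\Gamma$ is decreasing and nonnegative, and $\Gamma(m)+2\varepsilon\le1/32$.

**Lemma 6 (Class invariant).** *Suppose that at time $a$ the algorithm has paid $A$ and has no outstanding request. Let a class at $a$ have $m$ predictions and base $B$, where*

$$A\le(2-\varepsilon)B+\Gamma(m).$$

*After waiting until $a'$, the algorithm can finish with ratio at most $2-\varepsilon$ on every prediction in the class.*

The algorithm tests a sequence of candidate acknowledgment times. A candidate is rejected only if some class would violate the invariant. The rejecting classes are disjoint, and a smaller class forces a shorter postponement. A convexity inequality then bounds the total postponement in terms of $m$. The full proof is in Appendix C.

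**Theorem 7.** *For every $k\ge2$, there is a deterministic $(2-k^{-\alpha}/256)$-consistent algorithm for dynamic TCP acknowledgment.*

*Proof.* Apply Lemma 6 with $a=-1$ and $A=0$. □

**Matching lower bound.** A Fibonacci tree of bursts shows that the exponent $\alpha$ is optimal (Theorem 12).

## 6 Closing Remarks

For any number of predictions, Bahncard has the same optimal consistency as discounted ski rental, with or without randomization. For TCP acknowledgment, we determined the deterministic gap to 2 up to a constant factor. We did not determine its exact value for $k\ge3$, or the randomized rate. We also did not study robustness when all $k$ predictions are wrong.

## A Bahncard: deferred deterministic consistency proofs

### A.1 Proof of Lemma 2

Take a tree with at most $k$ leaves and $W(\mathrm{root})<0$ that has the fewest nodes.

**Restarting in a subtree.** The subtree at an inner node $w\ne\mathrm{root}$ is the prediction tree of the suffixes $P_j^{\ge w}$. By minimality, it is not a counterexample. Recursion (3) is monotone in the leaf values and commutes with adding a constant to them. Hence

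$$W(w)\ge R\min_j\,[c(P_j)-c(P_j^{\ge w})],$$

where $j$ ranges over the predictions through $w$. This also holds at leaves.

Fix a minimizing $j$, and let $u\le w$ be the last $j$-free node up to $w$. Since $c(P_j^{\ge w})\le c(P_j^{\ge u})$, Lemma 1 gives

$$W(w)\ge R\,c(u). \tag{5}$$

Either $u=w$, or $S_j$ buys a card at $u$ that covers $w$. In both cases, $w\in E(v)$ implies $u>v$.

**The main path.** Starting at the root, repeatedly move to a child that minimizes $W$. Let $f$ be the leaf reached, and let $v^+$ denote the successor of $v$ on this path. By (3), $W(v^+)\le W(v)+(1-\mu)d_v$. On the main path, define

$$Y(v)=\min_{v\le x\le f}\frac{W(x)-W(\mathrm{root})}{1-\mu}.$$

Then $Y(\mathrm{root})\le0$, $Y(f)>\theta c(f)$, and

$$0\le Y(v^+)-Y(v)\le d_v. \tag{6}$$

**Choosing an origin.** Call a value $p$ taken by $c$ on the main path *admissible* if every main-path node $x$ satisfies

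$$c(x)<p+1\ \Longrightarrow\ Y(x)\le c(x)+(\theta-1)p.$$

The value $0$ is admissible by (6), since $c(x)<1$ implies $c(x)=M(x)$. Let $p$ be the largest admissible value, and put $\zeta(x)=Y(x)-\theta p$. Thus

$$c(x)<p+1\ \Longrightarrow\ \zeta(x)\le c(x)-p. \tag{7}$$

Since $\zeta(f)>\theta(c(f)-p)\ge c(f)-p$, we have $c(f)\ge p+1$.

*Claim.* Let $v$ and $w\in E(v)$ lie on the main path, with $c(v)<p+1$ and $c(v^+)>p$. Then:

1. $c(w)\ge p+1$.
2. If $\theta\ge2$, then $Y(w)>Y(v)+1$.

Suppose that either part fails. We show that $p'=c(v^+)>p$ is admissible, a contradiction.

First, every $x\le w$ satisfies $Y(x)\le c(x)+(\theta-1)p'$. If $c(x)<p+1$, this follows from the admissibility of $p$. Otherwise part 1 holds, so part 2 fails, and

$$Y(x)\le Y(v)+1\le p'+1+(\theta-1)p\le c(x)+(p'-p)+(\theta-1)p\le c(x)+(\theta-1)p'.$$

Now let $x>w$ be on the main path with $c(x)<p'+1$. An optimal schedule for the trips before $x$ pays at least $p'$ before $v^+$, so it buys no card from $v^+$ onward. It therefore pays every fare from $w$ onward. By (6),

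$$c(x)-c(w)\ge M(x)-M(w)\ge Y(x)-Y(w).$$

The inequality for $w$ thus extends to $x$, which proves the claim.

**Constructing the chain.** For a node $x$, let $\pi(x)=x$ if $x$ is on the main path. Otherwise, let $\pi(x)$ be the first main-path node that is not an ancestor of $x$. Since siblings agree on $c$ and $M$, we have $c(\pi(x))\le c(x)$ and $M(\pi(x))\le M(x)$.

Start with $z_0=0$. Given $z=z_{i-1}$, let $v$ be the last main-path node with $\zeta(v)\le z$. If $v=f$, make step $i$ final, label it by the prediction ending at $f$, and put $u=f$ and $a=c(f)-p$. Then $a\ge1$ and $\theta a<z$.

Otherwise $\zeta(v^+)>z\ge0$, so $c(v^+)>p$ by (7). Also $Y(v^+)>Y(v)$, so the minimum defining $Y(v)$ is attained at $v$. Consequently,

$$W(v)<(1-\mu)Y(v)\le(1-\mu)z+Rp.$$

By (3), some $w\in E(v)$ satisfies $W(w)+\mu\Delta\le W(v)+1$, where $\Delta=M(w)-M(v)$. Take $j$ and $u$ from (5), label the step by $j$, and put $a=c(u)-p$. We obtain

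$$Ra+\mu(z+\Delta)<1+z. \tag{8}$$

By (6), we also have $z<\zeta(\pi(u))\le\zeta(\pi(w))\le z+\Delta$.

If $w$ is on the main path, then in addition $W(w)\le W(v)+(1-\mu)\Delta$. Average this with $W(w)\le W(v)+1-\mu\Delta$, using weights $\mu$ and $1-\mu$. This gives $W(w)\le W(v)+1-\mu$, and hence

$$Y(w)\le Y(v)+1\quad\text{and}\quad\theta a<1+z. \tag{9}$$

There are three cases.

- If $a<1$, the step is low, and $z_i=\zeta(\pi(u))$. By (7), $z_i\le a$. So (8) gives (C1).
- If $a\ge1$ and $w$ is off the main path, the step is high, and $z_i=\zeta(\pi(w))$. By (8), $Ra+\mu z_i<1+z$.
- If $a\ge1$ and $w$ is on the main path, the step is final. By (9), $\theta a<1+z$.

The node $v$ advances at each step, so the construction ends.

**Repeated labels.** The label of a step always passes through that step's node $v$. After a high step, $v$ moves to $\pi(w)$ or beyond, so its label never returns.

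Suppose that the label $j$ of a low step $l$, with nodes $v,u,w$, does return. Then $P_j$ passes through $\pi(u)$, so $u$ is on the main path. Part 1 of the claim excludes $u=w$. Hence $S_j$ buys at $u$.

The later step uses a $j$-free node $u'>u$. By Lemma 1,

$$c(u')-p\ge c(u)+1-p\ge1+z_l.$$

So the later step is not low, and its value of $a$ is at least $1+z_l$. This proves the condition on labels, as well as (C2) and (C3).

Finally, let $\mu>1/\varphi$, so that $\theta>2$. For a low step, (9) and part 2 of the claim force $w$ off the main path. Its label therefore does not end at $f$. A later step with the same label uses a node $w'\ge w$, so that step is high and $\pi(w')=\pi(w)$. At the low step, $Ra\ge a>z$, so (8) gives $\zeta(\pi(w))\le z+\Delta<1/\mu$. This proves (C4). □

### A.2 Proof of Lemma 3

Define

$$F(x)=h^{-1}(1+x)=\max\Big\{\frac{1+x}{1+\rho},\ \frac{1+x-R}{\mu}\Big\}.$$

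This function is strictly increasing and convex, and $F(\xi_{n-1})=\xi_n$. In particular, $\xi_0<\dots<\xi_k$. Let $\psi:[0,\theta]\to[0,k]$ interpolate the values $\psi(\xi_n)=n$ linearly. Convexity of $F$ gives

$$\psi(F(x))\le\psi(x)+1\qquad(0\le x\le\xi_{k-1}). \tag{10}$$

The gap $\Delta_n=\xi_n-\xi_{n-1}$ equals $g(\xi_n)$, where $g(x)=1+x-h(x)$. The function $g$ decreases on $[0,1]$ and increases afterwards. Therefore $\Delta_n\le\xi_1$ if $\xi_n\le1$, and $\Delta_n\le g(\theta-1)=\mu$ if $1\le\xi_n\le\xi_{k-1}$. We will also use

$$R\xi_1=\frac{R}{R+\mu}\ge\frac1{1+\mu}.$$

Suppose that a blocking chain exists. By (C3), $z_N>\theta-1=\xi_{k-1}$. Let $K$ be the first index with $z_K>\xi_{k-1}$. Every low or high step has $z_i\le F(z_{i-1})$, so $z_K\le\theta$. For $i\le K$, call $\psi(z_i)-\psi(z_{i-1})$ the *gain* of step $i$. By (10), it is at most one.

**Each label gains at most one in total.** Consider a label with a low step of gain $\gamma$ and a high step $i\le K$. Since $\psi(a_i)\ge\gamma$, we have $a_i\ge\gamma\xi_1$. Put $y=R-1+\mu z_i\ge0$. By (C2),

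$$y+\gamma R\xi_1\le z_{i-1}<z_i\le F(y).$$

In particular, $\psi(z_i)-\psi(y)\le1$. We must show that step $i$ gains at most $1-\gamma$. This holds if every gap meeting $(y,z_{i-1})$ has length at most $R\xi_1$, because then $\psi(z_{i-1})\ge\psi(y)+\gamma$.

If $\mu\le1/\varphi$, then $\mu\le1/(1+\mu)\le R\xi_1$. All gaps below $\xi_{k-1}$ are then short enough.

If $\mu>1/\varphi$, then (C4) gives

$$z_i-y\le(1-\mu)z_i\le\frac{1-\mu}{\mu}\le\frac1{1+\mu}\le R\xi_1.$$

Hence $z_{i-1}-y\ge\gamma(z_i-y)$. This suffices if $\psi$ is concave on $[y,z_i]$. Otherwise, $(y,z_i)$ contains exactly one point $\xi_n$, and $\Delta_{n+1}<\Delta_n$. The shape of $g$ forces $\xi_n<1$, so both gaps have length at most $\xi_1$. This also suffices.

**All labels are used.** The total gain is $\psi(z_K)>k-1$, so all $k$ labels occur in steps $1,\dots,K$. In particular, the final label has a low step. By (C4), $\mu\le1/\varphi$, and therefore

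$$\mu(1+\xi_1)\le\mu+\frac{\mu}{1+\mu}\le1. \tag{11}$$

No step after $K$ is low, and each has a label whose low step is among $1,\dots,K$. Number these labels $1,2,\dots$ in the order of their low steps. Let $a^{(r)}$ be the value reached by the low step of label $r$.

Put $\delta=k-\psi(z_K)=\theta-z_K\in[0,1)$. Labels $1,\dots,r$ together gain at least $r-\delta$, so $\psi(a^{(r)})\ge r-\delta$. Define the increasing sequence

$$b_0=-\delta,\qquad b_r=\frac{1+b_{r-1}}{1+\rho}.$$

Since $b_1=(1-\delta)\xi_1$ and $(1+\rho)\xi_n\ge1+\xi_{n-1}$, induction gives

$$a^{(r)}\ge\delta\xi_{r-1}+(1-\delta)\xi_r\ge b_r.$$

**The remaining steps cannot reach (C3).** We show that $z_i\le\theta+b_{r-1}$ for $K\le i\le N$, where $r$ is the least label with a step after $i$. This holds at $i=K$.

Assume that it holds before a high step $i$ with label $r'\ge r$. By (C2) and $R+\mu\theta=\theta$,

$$\mu(z_i-\theta)\le1+b_{r-1}-Rb_{r'}.$$

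If $r'=r$, the right side equals $\mu b_r$, and the least remaining label increases. If $r'>r$, the right side is at most

$$1+b_{r-1}-Rb_{r+1}=\mu b_{r+1}-(b_r-b_{r-1})\le\mu b_{r-1}.$$

Here we used (11) and $b_{r+1}-b_{r-1}=(1+\xi_1)(b_r-b_{r-1})$. The bound persists in both cases.

At $i=N$, the label $r$ is the final one. Since $\theta\ge1+\rho$,

$$1+z_N\le\theta+(1+\rho)b_r\le\theta(1+a^{(r)}).$$

This contradicts (C3). □

### A.3 Matching deterministic lower bound

**Theorem 8 (Lower bound).** *No deterministic Bahncard algorithm with $k$ predictions has consistency below $R_k(\beta)$, even on discounted ski rental instances.*

*Proof.* Place $k$ trips with fares $\xi_i-\xi_{i-1}$ at increasing times in $[0,D)$. Let $P_i$ consist of the first $i$ trips. For $P_i$, the right side of (1) is $h(\xi_i)$.

Run the algorithm on $P_k$. If trip $i$ is its first covered trip, then on $P_i$ it pays at least $\xi_{i-1}+1=h(\xi_i)$. If no trip is covered, then on $P_k$ it pays at least $\xi_k=h(\xi_k)$. □

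## B Bahncard: randomized consistency bounds

Put $\gamma=(1-1/k)^k$ and $\sigma=\gamma/(1-\gamma)$.

### B.1 The fractional algorithm

At each inner node $v$, buy an amount $y_v\ge0$ of a card. The coverage $x_v$ is the sum of $y_u$ over $u\le v$ with $t_v-t_u<D$. Let $\delta_v\ge0$ be the increase in $c$ from $v$ to its children. Define the *slack* at a node $u$ as

$$(1+\sigma)c(u)-\sum_{v<u}\big[y_v+\delta_v(1-x_v)^+\big]=\sum_{v<u}\big[(\sigma+\min\{x_v,1\})\delta_v-y_v\big].$$

Slack cannot decrease while nothing is bought. The *checkpoints* of $j$ are the purchase nodes of $S_j$ and the leaf of $P_j$.

**Purchase rule.** Choose the largest $y_v$ with the following property. For every $j$ through $v$, the slack at the first checkpoint of $j$ strictly after $v$ would be nonnegative if nothing more were bought.

The choice $y_v=0$ is always feasible. If $v$ is the root or a checkpoint of $j$, the slack at $v$ is already nonnegative. Otherwise, the constraint for $j$ is inherited from the parent of $v$. The feasible set is closed and bounded, so the maximum exists and some constraint is tight. The actual slack is nonnegative at every checkpoint.

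**Lemma 9 (Full coverage).** *If $S_j$ covers the trip $v$ for every $j$ through $v$, then $x_v\ge1$.*

*Proof.* Suppose that $x_v<1$. Among the cards of these schedules that cover $v$, let the earliest be bought by $S_{j_0}$ at $v_0$. Let $v_0,\dots,v_n=v$ be the path from $v_0$ to $v$. Write

$$c_i=c(v_i)-c(v_0),\qquad y_i=y_{v_i},\qquad X_i=y_0+\dots+y_i<1.$$

For each $i$, choose a prediction $j(i)$ whose constraint is tight at $v_i$. Let $m$ be the first index such that $S_{j(m)}$ buys at some $v_l$ with $0\le l\le m$. It exists because $n$ has this property.

*The constraint at $v_m$.* The slack at $v_l$ is nonnegative. By Lemma 1, $c$ increases by exactly one during the card bought there. For $l\le i\le m$, the amount $y_i$ covers $1-(c_i-c_l)$ of this increase. Tightness gives $0\ge\sigma-\sum_{i=l}^m y_i(c_i-c_l)$. Thus

$$\sum_{i=0}^m y_ic_i\ge\sigma. \tag{12}$$

In particular, $C:=c_m>0$.

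*The earlier constraints.* Put $X(s)=X_i$ on $[c_i,c_{i+1})$, and let

$$Q(s)=\sigma+\int_0^s(\sigma+X(t))\,dt.$$

For $j\ne j_0$ through $v_0$, let $u_j$ be the first node after $v_0$ on $P_j$ that is a checkpoint of $j$ or lies in $E(v_0)$. Put $b_j=c(u_j)-c(v_0)$. There are at most $k-1$ such numbers.

If $i<m$ and $j=j(i)$, then $j\ne j_0$ and $u_j>v_i$, so $b_j\ge c_{i+1}$. All purchases since $v_0$ remain valid before $u_j$. The slack at $v_0$ is nonnegative, so tightness gives

$$0\ge Q(c_i)-\sigma+(\sigma+X_i)(b_j-c_i)-X_i.$$

Equivalently,

$$(\sigma+X_i)\big(1-(b_j-c_i)\big)\ge Q(c_i)>0. \tag{13}$$

Starting at $i=0$, repeatedly jump to the largest $i'\le m$ with $c_{i'}\le b_{j(i)}$, until reaching $m$. Each jump advances, and the values $b_{j(i)}$ used strictly increase. So there are at most $k-1$ jumps.

By (13) and monotonicity of $X$, a jump of length $\lambda=c_{i'}-c_i$ has $\lambda<1$ and $Q(c_{i'})\ge Q(c_i)/(1-\lambda)$. Pad the lengths with zeros to obtain $\lambda_1,\dots,\lambda_{k-1}$, whose sum is $C$. The $k$ numbers $1-\lambda_1,\dots,1-\lambda_{k-1},C$ sum to $k-1$. By the AM–GM inequality, their product is at most $\gamma$. Hence

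$$Q(C)\ge\frac{\sigma C}{\gamma}=(1+\sigma)C.$$

It follows that

$$\sum_{i=0}^m y_ic_i=\int_0^C(X_m-X)<\int_0^C(1-X)=\sigma+(1+\sigma)C-Q(C)\le\sigma.$$

This contradicts (12). □

**Theorem 10 (Randomized upper bound).** *There is a randomized Bahncard algorithm with consistency $1/(1-(1-\beta)\gamma)$.*

*Proof.* If some $S_j$ through $v$ leaves $v$ uncovered, then $v$ and its successor on $P_j$ are $j$-free. Lemma 1 then gives $\delta_v=d_v$. Otherwise, $x_v\ge1$ by Lemma 9. In both cases, $\delta_v(1-x_v)^+=d_v(1-x_v)^+$. Nonnegative slack at the leaf of $P_j$ now gives

$$\sum_{v\text{ on }P_j}\big[y_v+d_v(1-x_v)^+\big]\le\frac{c(P_j)}{1-\gamma}.$$

Draw $U$ uniformly from $[0,1)$. Buy a card at $v$ if adding $y_v$ makes the cumulative amount cross a point of $U+\mathbb Z$. A purchase at $v$ has probability at most $y_v$, and $v$ is covered with probability $\min\{x_v,1\}$. So the expected cost is at most $c(P_j)/(1-\gamma)$.

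Let $R=1/(1-(1-\beta)\gamma)$. Run this algorithm with probability $(1-\gamma)R$. With the remaining probability $\beta\gamma R$, never buy. The expected cost is at most $R\,c(P_j)+\beta\gamma R\,M(P_j)$, which is (1) with $\rho=\gamma R$. □

### B.2 Matching lower bound

**Theorem 11 (Randomized lower bound).** *No randomized Bahncard algorithm with $k$ predictions has consistency below $1/(1-(1-\beta)\gamma)$, even on discounted ski rental instances.*

*Proof.* In $[0,D)$, place $k-1$ trips of fare $1/k$ at increasing times, followed by one trip of fare $1$. Let $P_i$ be the first $i$ trips. Choose a prediction at random so that trip $i$ occurs with probability $(1-1/k)^{i-1}$.

Given that trip $i$ occurs, the expected total fare from it onward is exactly one, by backward induction. Buying therefore never helps in expectation, and every algorithm has expected cost at least $\mathbb E[M]=1$. Only $P_k$ has total fare above one, and it exceeds one by $1-1/k$. So $\mathbb E[c]=1-\gamma$.

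Averaging (1) gives $1\le R(1-\gamma)+\beta(R-1)/(1-\beta)$. This rearranges to the stated bound. □

## C Dynamic TCP acknowledgment: deferred deterministic consistency proofs

### C.1 Proof of Lemma 6

We use induction on the total number of requests after $a$ in the predictions of the class. Write $R=2-\varepsilon$ and $\delta=\Gamma(m)$. For $b\ge a'$, put $x(b)=L(a,b)$ and $\ell(b)=L(a',b)$. Lemma 5 with $t=a'$, together with (4), gives

$$c(b)\ge B+\min\{x(b),\ 1+\ell(b),\ 7/4\}. \tag{14}$$

The last two terms correspond to $s\le a'$ and $s>a'$ in Lemma 5.

Every prediction in the class has $\mathrm{OPT}\ge1+B$. To see this, let $r$ be its last release time. If $r\le a'$, take $s=r$ in (4). Otherwise, use $c(r)\ge c(a')$.

We will use the following *restart rule*. Suppose that an acknowledgment at $b\ge a'$ brings the total cost to at most $R\,c(b)+\delta$. Every class at $b$ has base at least $c(b)$ and size at most $m$. So induction handles all predictions with a request after $b$.

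**The algorithm.** Put $y_0=1/8$. We maintain $\delta+\varepsilon\le y_i\le1/8$. In test $i$, wait until the time $b=b_i>a'$ at which $x(b)=1-y_i$.

Consider a class at $b$ with size $m'$, time $b'$ and base $B+1-y'$. Call it *fast* if $c(b')\ge B+1+x(b)$. Call it *blocking* if it is not fast and

$$A+1+x(b)>R(B+1-y')+\Gamma(m'). \tag{15}$$

*Case 1: $\ell(b)\ge2\varepsilon$.* Wait until $x=1+2\varepsilon$, and acknowledge. By (14), $c\ge B+1+2\varepsilon$ at that time. The total cost is at most

$$RB+\delta+2+2\varepsilon\le R(B+1+2\varepsilon)+\delta,$$

so the restart rule applies. A request arrived after $a'$, so $\mathrm{OPT}\ge1+c(a')\ge B+7/4$. The ratio is therefore also at most $R$ if no further request comes.

*Case 2: $\ell(b)<2\varepsilon$ and no class blocks.* Acknowledge at $b$. If no request follows, the cost is at most $RB+\delta+2-y_i\le R(1+B)$, as required. A class that is not fast is handled by induction.

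For a fast class, acknowledge again at $b'$. Since $x(b)\ge7/8$ and $\delta+2\varepsilon\le1/32$, the total cost is at most

$$RB+\delta+2+x(b)+\tfrac34\le R(B+1+x(b)).$$

This is at most $R\,c(b')$, so the restart rule applies. It is also at most $R\cdot\mathrm{OPT}$, because a request after $b$ implies $\mathrm{OPT}\ge1+c(b)\ge1+B+x(b)$.

*Case 3: $\ell(b)<2\varepsilon$ and some class blocks.* Choose a blocking class $\mathcal K_i$, with size $m_i$ and base $B_i=B+1-y_i'$. By (15),

$$Ry_i'>y_i+\Gamma(m_i)-\delta-\varepsilon\ge0. \tag{16}$$

Hence $y_i'>0$. Also $y_i'\le y_i$, because $B_i\ge c(b)\ge B+1-y_i$. Continue with $y_{i+1}=y_i'-3\varepsilon$.

It remains to show that the tests end and that $y_{i+1}\ge\delta+\varepsilon$.

**The blocking classes are disjoint.** Suppose that a prediction lies in both $\mathcal K_i$ and $\mathcal K_l$, where $i<l$. Evaluate all quantities on this prediction. Write $b=b_i$ and $t=b_l$, and let $L(b,b')=L(t,t')=3/4$.

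Since $L(b,t)\le\ell(t)<2\varepsilon$, we have $t<b'\le t'$. By (14),

$$c(t)\ge B+1-y_l\ge B_i+3\varepsilon.$$

The class $\mathcal K_i$ is not fast, so $c(b')<1+c(b)$. Lemma 5 for the times $b\le t\le b'$ then gives

$$c(b')-\tfrac34\ge c(t)-L(b,t)>B_i.$$

By (4), $B_i=c(s)+L(s,b')$ for some $s\in[b,b']$. Since $c(t)>B_i$, we have $s<t$. Therefore

$$L(t,b')\le L(s,b')\le B_i-c(b)\le\tfrac18.$$

The requests in $(b,t]$ have thus accumulated latency at least $5/8$ by time $b'$. It follows that $L(b,t')\ge5/8+3/4=11/8$.

Apply Lemma 5 to the times $b\le b\le t'$, separating acknowledgments before and after $t$. This gives

$$c(t')\ge\min\{c(b)+\tfrac{11}8,\ c(b)+\tfrac74,\ c(t)+1\}.$$

Each term is at least $B+1+x(t)$, since $c(b)\ge B+7/8$, $c(t)\ge B+x(t)$ and $x(t)\le1$. So $\mathcal K_l$ is fast, a contradiction.

In particular, Case 3 occurs at most $m$ times, and $\sum_i m_i\le m$.

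**The postponements are bounded.** Put $z_i=32(y_i+\delta+15\varepsilon)$. By (16) and $R\le2$,

$$z_0\ge4,\qquad z_{i+1}\ge\tfrac12\big(z_i+m_i^{-\alpha}\big).$$

Since $\varphi^{-1}+\varphi^{-2}=1$ and $\varphi^{1+\alpha}=2$, convexity gives, for $p,q>0$,

$$(p+q)^{-\alpha}\le\varphi^{-1}(\varphi p)^{-\alpha}+\varphi^{-2}(\varphi^2q)^{-\alpha}=\tfrac12p^{-\alpha}+\tfrac14q^{-\alpha}.$$

Starting from $z_1\ge2\ge2m_0^{-\alpha}$, induction yields

$$z_{i+1}\ge2(m_0+\dots+m_i)^{-\alpha}\ge2m^{-\alpha}=32(2\delta+16\varepsilon).$$

Hence $y_{i+1}\ge\delta+\varepsilon$. This uses disjointness only for tests $0,\dots,i$, for which the bound is already known. □

### C.2 Matching lower bound

**Theorem 12 (Lower bound).** *Every deterministic algorithm for dynamic TCP acknowledgment with $k$ predictions has consistency at least $2-(4/\varphi^2)k^{-\alpha}>2-1.53\,k^{-\alpha}$.*

*Proof.* Put $\eta_n=(\varphi/2)^{n-1}$, so that $4\eta_{i+2}=2\eta_{i+1}+\eta_i$. For every $n\ge0$ and $\tau>0$, we construct a family $\mathcal F_n$ of at most $\varphi^n$ nonempty instances. Every deterministic algorithm will satisfy

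$$2\,\mathrm{OPT}-\mathrm{ALG}\le\eta_n+\tau \tag{17}$$

on some member of the family. For $n\le1$, a single request suffices, since $\eta_n\ge1$.

For $n\ge2$, define

$$x_i=1+\eta_n-2\eta_{i+2}\qquad(-1\le i\le n-2).$$

These numbers increase from $x_{-1}<0$ to $x_{n-2}=1-\eta_n$.

For $0\le i\le n-2$, take the family $\mathcal F_i$ with error $\tau/2$. Replacing each request by $H$ copies and dividing all times by $H$ preserves costs. We may therefore assume that all its requests lie in $[0,\tau/4]$.

The family $\mathcal F_n$ contains the instance with a single request at time $0$. For each $i$ with $x_i>0$, it also contains that request followed by any member of $\mathcal F_i$, shifted by $x_i$. Its size is at most $1+\sum_{i=0}^{n-2}\varphi^i\le\varphi^n$.

Let $t$ be the time of the algorithm's first acknowledgment on the single-request instance. If $t\ge x_{n-2}$, that instance satisfies (17).

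Otherwise, $x_{i-1}\le t<x_i$ for some $i\ge0$. On the instances built from $\mathcal F_i$, the algorithm pays at least $1+x_{i-1}$ before time $x_i$. From then on, it induces a deterministic algorithm for $\mathcal F_i$. Offline, the initial request can join the first acknowledgment of an optimal schedule for the remaining requests, at extra cost at most $x_i+\tau/4$. By induction, some such instance has

$$2\,\mathrm{OPT}-\mathrm{ALG}\le2x_i-1-x_{i-1}+\eta_i+\tau=\eta_n+\tau.$$

This proves (17).

Take $n=\lfloor\log_\varphi k\rfloor$, repeating predictions if necessary. Since $\mathrm{OPT}\ge1$ and $\tau$ is arbitrary, the consistency is at least $2-\eta_n$. Finally,

$$\eta_n=\varphi^{-\alpha(n-1)}\le(k/\varphi^2)^{-\alpha}=(4/\varphi^2)k^{-\alpha}.\qquad\square$$
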